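# Minimax Optimal Balanced Classification: One Third Logit Adjustment, Two Thirds Class Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Class weighting and logit adjustment are the two standard ways of adapting the cross-entropy loss to the *balanced error*. Both are consistent, as is a continuum of losses between them, so consistency cannot decide which one to use. This paper settles the question in the minimax sense for well-specified hypothesis sets.

For kernel-based hypotheses of norm at most $\Lambda$, we determine the minimax excess balanced error up to absolute constants, for every class prior $p$. For large sample sizes $m$, it is $(\Lambda^2/m)^{1/4}(\sum_y p_y^{-1/3})^{3/4}$. It is attained by the convex loss that weights class $y$ by $p_y^{-2/3}$ and shifts its logit by $\frac13\log p_y$.

No other exponent is minimax optimal. In particular, the Generalized Logit-Adjusted (GLA) and Generalized Class-Aware (GCA) losses of Cortes, Mohri and Zhong can lose a factor polynomial in the number of classes, even when an oracle tunes the regularization. For general hypothesis sets with metric entropy of order $\epsilon^{-a}$, $0\le a\le2$, we show that the optimal share of logit adjustment is $1/(1+a)$.

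## 1 Introduction

In many classification tasks, class sizes differ by orders of magnitude while all classes matter equally. Performance is then measured by the balanced error, the sum of the per-class error rates. Learning algorithms minimize a surrogate for it, usually obtained from the cross-entropy loss by weighting class $y$ by $1/p_y$ or by adding $\log p_y$ to its logit.

Cortes, Mohri and Zhong (2025) extended these two corrections to the GCA and GLA families and compared them through $\mathcal H$-consistency bounds. Their bounds scale as $p_{\min}^{-1/2}$ for GCA and at least as $p_{\min}^{-1}$ for GLA, which suggests that weighting is preferable under severe imbalance. However, a consistency bound does not say how hard the surrogate is to minimize from data. It even improves when the loss is multiplied by a large constant. Ranking surrogates requires the balanced error of the learned classifier, together with matching lower bounds.

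We provide such an analysis and find that neither family is optimal.

- **The minimax rate and a loss attaining it.** For kernel-based hypotheses, we give an explicit quantity $V$ such that the minimax excess balanced error lies between $V/90$ and $9V$. The optimal loss corrects one third of the imbalance through the logits and two thirds through the weights (Theorem 3).
- **Necessity.** Every other split can lose a polynomial factor along its entire regularization path. With $n$ classes, the factor is of order at least $n^{1/4}$ for GCA and $n^{1/2}$ for GLA. On a bounded hypothesis set, GLA can lose a factor $p_{\min}^{-1/4}$ with only four classes (Theorem 4).
- **General hypothesis sets.** For entropy exponent $a$, the share $1/(1+a)$ is minimax optimal up to logarithmic factors (Theorem 6). For $a>0$, empirical risk minimization with any other share can lose a polynomial factor (Theorem 7). Full logit adjustment is optimal for finite sets, and richer sets call for more weighting.

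Sections 2 and 3 give the setting and earlier work. Section 4 defines the losses and Section 5 states the guarantees. The proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X$ be the input space and $\mathcal Y=[n]$ the label set, with $n\ge2$. A distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ has class-conditional distributions $P_y$ and a class prior $p=(p_y)$, which is positive and known to the learner. The imbalance ratio is $\rho=p_{\max}/p_{\min}$. The learner receives $m$ i.i.d. examples.

A hypothesis $h\colon\mathcal X\times\mathcal Y\to\mathbb R$ predicts $\mathsf h(x)=\operatorname{argmax}_y h(x,y)$, with a fixed rule for ties. For a loss $\ell$, let $\mathcal R_\ell(h)=\mathbb E[\ell(h,x,y)]$. The excess error is $\mathcal E_\ell(h)=\mathcal R_\ell(h)-\inf_{h'}\mathcal R_\ell(h')$, where the infimum is over all measurable functions.

We study two kinds of hypothesis sets.

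**Kernel-based sets.** For a feature map $\Phi$ into a Hilbert space with $\|\Phi(x,y)\|\le1$, let $h_w(x,y)=w\cdot\Phi(x,y)$ and $\mathcal H_\Lambda=\{h_w:\|w\|\le\Lambda\}$.

**Sets of type $(a,d,B)$.** Here $a\in[0,2]$ and $d,B\ge1$. We require $|h|\le B$ for all $h\in\mathcal H$. We also require that, for all $x_1,\dots,x_k$ and $\epsilon>0$, the set $\mathcal H$ contain an $\epsilon$-cover of itself of log-cardinality at most $d\epsilon^{-a}$ for the metric
$$\Big(\frac1k\sum_{i=1}^k\max_y|h(x_i,y)-h'(x_i,y)|^2\Big)^{1/2}.$$
Finite sets have $a=0$. Hölder balls of smoothness $\beta$ in dimension $D\le2\beta$ have $a=D/\beta$. Norm-constrained neural networks with bounded inputs have $a=2$ (Bartlett, Foster and Telgarsky, 2017). As usual, suprema and empirical minimizers are assumed measurable.

## 3 Background and Related Work

### 3.1 Balanced Loss and Well-Specified Hypothesis Sets

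The balanced loss is $1_{\mathsf h(x)\ne y}/p_y$, with expectation $\sum_yP_y(\mathsf h(x)\ne y)$. We denote its excess error by $\operatorname{Reg}(h)$ and call it the regret.

We say that $\mathcal H$ is *well specified* for $\mathcal D$ if it contains some $h^*$ such that $e^{h^*(x,y)}$ is proportional to $\mathbb P(y\mid x)/p_y$ as a function of $y$. Equivalently, there is a measure $\mu$ with $dP_y=e^{h^*(\cdot,y)}d\mu$ for all $y$. In that case,
$$\operatorname{Reg}(h)=\int\Big(\max_ye^{h^*(x,y)}-e^{h^*(x,\mathsf h(x))}\Big)\,d\mu(x).\tag{1}$$
The class-weighted and logit-adjusted cross-entropy losses then both have zero approximation error. This is the case in which the bounds of Cortes, Mohri and Zhong (2025) have no minimizability gap.

### 3.2 Existing Surrogate Losses

Let $\Psi^0(t)=-\log t$, and let $\Psi^q(t)=(1-t^q)/q$ for $q\in(0,1)$. For a vector $v\in(0,\infty)^n$, define
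$$\ell_{v,q}(h,x,y)=\frac{v_y}{p_y}\,\Psi^q\!\left(\frac{v_y^{1/(1-q)}\,e^{h(x,y)}}{\sum_{y'}v_{y'}^{1/(1-q)}\,e^{h(x,y')}}\right),\qquad \ell_v=\ell_{v,0}.\tag{2}$$
The weights $u_y=v_y/p_y$ move the prior from $p$ to $v$, and the logit shift corrects the remaining imbalance.

The choice $v=p$ gives the GLA losses, and $v\equiv1$ gives the GCA losses with unit confidence margins. Menon et al. (2021) showed that $\ell_v$ is Bayes-consistent for every $v$. Our question is which $v$ to use.

As in the consistency theorem of Cortes, Mohri and Zhong (2025), we take the GCA margins to be one. With unequal margins, two classes and $q=0$, the derivative of the conditional error at a tie shows that its minimizer compares the class densities divided by their margins. That loss is therefore not Bayes-consistent.

### 3.3 Limitations of Existing Guarantees

Cao et al. (2019) and Wang et al. (2023) prove generalization upper bounds for losses with class-dependent terms. Cortes, Mao, Mohri and Zhong (2025) obtain cube-root *margins* for the zero-one loss by optimizing an upper bound. These results do not establish the optimality of a loss.

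For two classes, Aghbalou, Sabourin and Portier (2024) give upper bounds in terms of the minority sample size. Maity, Sun and Banerjee (2020) and Chatterji, Haque and Hashimoto (2022) give minimax rates for smooth densities. The distinction between class weighting and the optimal loss requires many classes and does not appear in those settings. Abramovich, Grinshtein and Levy (2021) derive multi-class minimax rates for the unweighted error.

In the distribution shift literature, Shimodaira (2000) proposed raising importance weights to a tunable power, and Cortes, Mansour and Mohri (2010) bounded the cost of weighting through its second moment. Ge et al. (2023) showed that weighting is unnecessary for well-specified parametric models under covariate shift, which parallels our case $a=0$. Ma, Pathak and Wainwright (2023) showed that norm-constrained least squares can be suboptimal under covariate shift, which parallels Theorem 4(ii) for $v=p$. Chen and Feng (2026) combine risk conversion and estimation bounds to weight a source sample in binary transfer learning.

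To our knowledge, neither the minimax regret for general class priors nor the optimal member of (2) was previously known.

## 4 Partially Adjusted Losses

### 4.1 The Class Profile

Fix $a\in[0,2]$ and $0<d<m$. For kernel-based sets, we take $a=2$ and $d=\Lambda^2$. Define $\theta$, $r_y$ and $V$ by
$$r_y=\min\{1,\theta/p_y\}^{\frac1{1+a}},\qquad m\sum_yp_y\,r_y^{2+a}=d,\qquad V=\sum_yr_y.\tag{3}$$
The middle expression increases continuously from $0$ to $m$ as $\theta$ ranges over $(0,p_{\max}]$, so $\theta$ is unique.

Informally, forcing a regret $r_y$ on class $y$ takes $mp_yr_y^{2+a}$ units of capacity, and (3) is the most damaging allocation of $d$ units. Once $m$ is large enough that $\theta\le p_{\min}$,
$$V=K_a(p)\Big(\frac dm\Big)^{\frac1{2+a}},\qquad K_a(p)=\Big(\sum_yp_y^{-\frac1{1+a}}\Big)^{\frac{1+a}{2+a}}.\tag{4}$$

### 4.2 Partially Adjusted (PA) Losses

The *PA loss* $\ell_{\rm PA}$ is the loss $\ell_v$ with weights $u_y=r_y^a$, that is, with $v_y=p_yr_y^a$. After learning $h$, we predict with
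$$\bar h(x,y)=h(x,y)+\log\min\{1,p_y/\theta\}.$$
This last shift only affects classes that are too rare to be learned in the worst case.

If $\theta\le p_{\min}$, then $\bar h=h$ and, up to a constant factor,
$$\ell_{\rm PA}(h,x,y)=-p_y^{\tau-1}\log\frac{e^{h(x,y)+\tau\log p_y}}{\sum_{y'}e^{h(x,y')+\tau\log p_{y'}}},\qquad\tau=\frac1{1+a}.$$
The loss is convex in the scores and has the same computational cost as the cross-entropy loss.

## 5 Theoretical Analysis

### 5.1 Consistency Bounds

We begin with a bound for general instance-dependent costs.

**Theorem 1.** *Let $c,u$ be positive functions on $\mathcal X\times\mathcal Y$, with $u$ and $\omega^{-1}$ bounded, where $\omega=u/c$. Define*
$$\mathsf L_c(h,x,y)=c(x,y)1_{\mathsf h(x)\ne y},\qquad \ell(h,x,y)=-u(x,y)\log\frac{\omega(x,y)e^{h(x,y)}}{\sum_{y'}\omega(x,y')e^{h(x,y')}}.$$
*Then, for every distribution and every $h$,*
$$\mathcal E_{\mathsf L_c}(h)\le2\sqrt{\mathbb E[c^2/u]\;\mathcal E_\ell(h)}+\|c/u\|_\infty\,\mathcal E_\ell(h).$$

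**Corollary 2.** *For every $h$,* $\ \operatorname{Reg}(\bar h)\le\big(1+\sqrt{m\,\mathcal E_{\ell_{\rm PA}}(h)/d}\,\big)^2\,V.$

Both are proved in Appendix A. Theorem 1 explains the exponents. For kernel-based sets, the excess surrogate error is bounded by a multiple of $\Lambda\sqrt{\mathbb E[u^2]/m}$. The weights should therefore minimize $\mathbb E[c^2/u]\sqrt{\mathbb E[u^2]}$, which gives $u=c^{2/3}$. The next results show that this choice is optimal for the actual regret.

### 5.2 Minimax Optimality of PA Losses

**Theorem 3.** *Let $p$ be any prior and $0<\Lambda<\sqrt m$. Define $V$ by (3), with $a=2$ and $d=\Lambda^2$.*

*(i) For any feature map, let $\hat h=h_{\hat w}$, where $\hat w$ minimizes*
$$\sum_{i=1}^m\ell_{\rm PA}(h_w,x_i,y_i)+2\|w\|^2.$$
*If $\mathcal H_\Lambda$ is well specified, then $\mathbb E[\operatorname{Reg}(\bar{\hat h})]\le9V$.*

*(ii) If $\Lambda\ge2\log n$, there is a feature map with the following property. Every learning algorithm has expected regret at least $V/90$ on some distribution with prior $p$ for which $\mathcal H_\Lambda$ is well specified.*

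The proof is in Appendices B and C. The lower bound covers randomized and improper algorithms. When $\Lambda\ge3\sqrt n\log n$, it also holds for the usual model $h(x,y)=w_y\cdot\phi(x)$ with $\|\phi(x)\|\le1$ and $\sum_y\|w_y\|^2\le\Lambda^2$.

A condition of order $\log n$ on $\Lambda$ is needed in (ii). Indeed, (1) is always at most $e^{2\Lambda}$, whereas $V$ can be of order $n$.

### 5.3 Suboptimality of GLA and GCA Losses

Call $(p,v)$ *paired* if $n\ge4$ and the classes can be split into pairs on which both $p$ and $v$ are constant. Define $s^*=\log(8n\,v_{\max}/v_{\min})$ and
$$F(v)=\Big(\sum_y\sqrt{\frac{v_y}{p_y}}\Big)^{1/2}\Big(\sum_y\frac1{v_y}\Big)^{1/4},\qquad G(v)=\Big(\sum_y\frac{v_y^2}{p_y}\Big)^{1/4}\Big(\sum_y\frac1{v_y}\Big)^{1/2}.$$
Below, $c_0$ denotes a positive absolute constant.

**Theorem 4.** *Fix a paired $(p,v)$, $q\in[0,1)$ and $\Lambda\ge4s^*$. For each of the following two statements, there are feature maps and distributions with prior $p$, indexed by $m$, for which $\mathcal H_\Lambda$ is well specified and the statement holds with probability tending to one.*

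*(i) For every $R>0$, every minimizer $\hat h$ of the empirical $\ell_{v,q}$ loss over $\mathcal H_R$ satisfies*
$$\operatorname{Reg}(\hat h)\ge c_0(1-q)\,F(v)\,(\Lambda^2/m)^{1/4}.$$

*(ii) For every $0<R\le\Lambda/(1-q)$, the same inequality holds with $G(v)$ in place of $F(v)$.*

The proof is in Appendix E. Part (i) holds for all radii at once. It therefore covers weight decay, cross-validation and oracle tuning. In part (ii), $\Lambda/(1-q)$ is the radius that guarantees zero approximation error for $\ell_{v,q}$, whose population minimizer is $h^*/(1-q)$.

Apply Hölder's inequality to $p_y^{-1/3}=(\sqrt{v_y/p_y})^{2/3}(1/v_y)^{1/3}$, and then the Cauchy–Schwarz inequality. This gives
$$K_2(p)\le F(v)\le G(v).$$
Each inequality is an equality if and only if $v\propto p^{1/3}$. The main cases are the following.

| Loss | $v_y$ | Any radius: $F(v)$ | Bounded set: $G(v)$ |
|---|---|---|---|
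| GCA | $1$ | $n^{1/4}(\sum_yp_y^{-1/2})^{1/2}$ | $n^{1/2}(\sum_yp_y^{-1})^{1/4}$ |
| GLA | $p_y$ | $n^{1/2}(\sum_yp_y^{-1})^{1/4}$ | $(\sum_yp_y^{-1})^{1/2}$ |
| PA | $p_y^{1/3}$ | $(\sum_yp_y^{-1/3})^{3/4}$ | $(\sum_yp_y^{-1/3})^{3/4}$ |

**Corollary 5.** *Fix $q\in[0,1)$, and let $\Lambda$ and $m$ be large as in Theorem 4.*

*(i) For every $\tau\in[0,1]$ and even $n\ge4$, there is a prior for which the loss with $v=p^\tau$ has worst-case regret $\Omega(n^{|3\tau-1|/4})$ times the minimax regret, however its radius is tuned.*

*(ii) On $\mathcal H_{\Lambda/(1-q)}$, GCA loses a factor $\Omega(\sqrt n)$ for that prior, and GLA loses a factor $\Omega(p_{\min}^{-1/4})$ for every paired prior with $n=4$.*

*Proof.* Take two rare classes and $n-2$ classes that are each $n^3$ times more frequent. The ratios $F/K_2$ and $G/K_2$ are invariant under rescaling $p$, so we may use $p_y\in\{1,n^3\}$. Then
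$$\sum_yp_y^{-1/3}\le3,\qquad\sum_y\sqrt{v_y/p_y}\asymp1+n^{(3\tau-1)/2},\qquad\sum_y1/v_y\asymp1+n^{1-3\tau}.$$
For $v\equiv1$, we also have $G(v)\ge\sqrt n$. For the last claim, use $G(p)\ge p_{\min}^{-1/2}$ and $K_2(p)\le n^{3/4}p_{\min}^{-1/4}$. ∎

The reason for these gaps is that one regularization strength serves all classes. In this example, class weighting must either overfit the rare classes or underfit the frequent ones. Logit adjustment faces the opposite choice. With $v\propto p^{1/3}$, the same strength suits every class.

### 5.4 General Hypothesis Sets

**Theorem 6.** *Let $p$ be any prior, $a\in[0,2]$ and $1\le d<m$, and define $V$ by (3).*

*(i) Let $\mathcal H$ be well specified and of type $(a,d,B)$, and let $\hat h$ minimize the empirical PA loss over $\mathcal H$. Then, for an absolute constant $C$,*
$$\mathbb E[\operatorname{Reg}(\bar{\hat h})]\le C\Big(B+\min\Big\{\frac1{2-a},\log m\Big\}\Big)(1+\log\rho)\,V.$$

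*(ii) There is a set of type $(a,d,1+\log n)$ such that every algorithm has expected regret at least $V/90$ on some distribution with prior $p$ for which the set is well specified.*

The proof is in Appendices C and D. For the converse, define
$$G_a(v)=\Big(\sum_yp_y(v_y/p_y)^{\frac{2+a}a}\Big)^{\frac a{2(2+a)}}\Big(\sum_y\frac1{v_y}\Big)^{1/2}.$$

**Theorem 7.** *Fix $a\in(0,2]$, $d\ge2$ and a paired $(p,v)$. For all large $m$, there is a set of type $(a,d,1+s^*)$, well specified for a distribution with prior $p$, with the following property. With probability tending to one, every empirical minimizer of $\ell_v$ over this set has regret at least $c_0\,G_a(v)(d/m)^{1/(2+a)}$.*

The proof is in Appendix F. By Hölder's inequality, $G_a(v)\ge K_a(p)$, with equality only for $v\propto p^{1/(1+a)}$.

To see the size of the gap, take $v=p^\tau$, two rare classes, and $n-2$ classes that are $n^{1+a}$ times more frequent. Then $G_a/K_a$ is of order $n^{|(1+a)\tau-1|/2}$. For $a<2$, the PA loss loses only a factor $O(\log^2n)$ on the same example.

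**Comparison and Discussion.** For kernel-based sets with a fixed number of classes, the optimal dependence on the rarest class is $p_{\min}^{-1/4}$. Class-weighted cross-entropy attains it, while logit adjustment on a bounded set does not. This gives statistical support to the preference of Cortes, Mohri and Zhong (2025) for weighting on bounded sets. With many classes, weighting is itself suboptimal when a few classes are much rarer than the rest.

The same exponent applies to importance weighting. Let $c(x,y)$ be a known, positive and bounded ratio of test to training densities. Suppose the test posterior is the softmax of an element of $\mathcal H_\Lambda$. With $u=c^{2/3}$, Theorem 1 and Lemma 8 bound the expected excess test error by
$$4\,(\mathbb E[c^{4/3}])^{3/4}(\Lambda^2/m)^{1/4}+4\,\|c\|_\infty^{1/3}\big(\Lambda^2\,\mathbb E[c^{4/3}]/m\big)^{1/2}.$$
The leading term involves the $4/3$ moment of the weights rather than their second moment. By Theorem 3(ii), it is tight for $c=1/(np_y)$.

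**Theoretical novelty.** The family (2) with $q=0$ is due to Menon et al. (2021). Our proofs use standard tools: stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010), Assouad's method (1983), and offset Rademacher complexity (Liang, Rakhlin and Sridharan, 2015). The Hellinger argument in Theorem 1 resembles that of Foster and Krishnamurthy (2021). The new elements are the rate (3), the optimal exponent, and the lower-bound constructions. In particular, Theorem 4 controls a whole regularization path, including for the non-convex losses with $q>0$.

## 6 Conclusion

The optimal split between class weighting and logit adjustment is determined by the complexity of the hypothesis set. The share of logit adjustment is $1/(1+a)$ for entropy exponent $a$, and $1/3$ for kernel-based hypotheses, where the resulting loss is minimax optimal up to absolute constants. These are worst-case guarantees for well-specified sets and known priors, and the necessity results concern paired priors and large samples. The optimal split under misspecification, and the empirical behavior of PA losses, remain to be studied.

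## A Consistency bounds: proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Fix $x$ and omit it from the notation. Put
$$\alpha_y=\mathbb P(y\mid x)c_y,\qquad Z=\sum_y\omega_y\alpha_y,\qquad\beta_y=\frac{Ze^{h_y}}{\sum_{y'}\omega_{y'}e^{h_{y'}}},\qquad\delta_y=\sqrt{\beta_y}-\sqrt{\alpha_y}.$$
The conditional error of $\ell$ is $-\sum_y\omega_y\alpha_y\log(\omega_y\beta_y/Z)$, and $\sum_y\omega_y\beta_y=Z$. Its infimum is obtained by replacing $\beta$ with $\alpha$. The conditional regret is therefore
$$\mathcal K(x)=\sum_y\omega_y\Big(\alpha_y\log\frac{\alpha_y}{\beta_y}-\alpha_y+\beta_y\Big)\ge\sum_y\omega_y\delta_y^2,$$
where we used $\log t\le t-1$ with $t=\sqrt{\beta_y/\alpha_y}$.

Let $i$ maximize $\alpha$, and let $j=\mathsf h(x)$. The conditional regret of $\mathsf L_c$ is $\alpha_i-\alpha_j$, so we may assume $i\ne j$. Since $\beta_j\ge\beta_i$ and $\beta_y-\alpha_y=2\sqrt{\alpha_y}\delta_y+\delta_y^2$,
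$$\begin{aligned}\alpha_i-\alpha_j&\le(\alpha_i-\beta_i)+(\beta_j-\alpha_j)\\&\le2\sqrt{\alpha_i}|\delta_i|+2\sqrt{\alpha_j}|\delta_j|+\delta_j^2\\&\le2\Big(\mathcal K(x)\sum_y\frac{\alpha_y}{\omega_y}\Big)^{1/2}+\frac{\mathcal K(x)}{\omega_j}.\end{aligned}$$
Now $\sum_y\alpha_y/\omega_y=\mathbb E[c^2/u\mid x]$ and $\mathbb E[\mathcal K(x)]=\mathcal E_\ell(h)$. Taking expectations and applying the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Corollary 2.* Take $c_y=1/\max\{p_y,\theta\}=r_y^{1+a}/\theta$ and $u_y=r_y^a$. Then $\bar h=h+\log(p_yc_y)$, so the loss $\ell$ of Theorem 1 at $\bar h$ equals $\ell_{\rm PA}$ at $h$.

By (3), $\mathbb E[c^2/u]=d/(m\theta^2)$ and $\|c/u\|_\infty\le1/\theta$. With $t=m\mathcal E_{\ell_{\rm PA}}(h)/d$, Theorem 1 gives
$$\mathcal E_{\mathsf L_c}(\bar h)\le(2\sqrt t+t)\frac d{m\theta}.$$
Moreover, $d/(m\theta)=\sum_yp_yc_yr_y\le V$.

For any hypothesis, the balanced error exceeds the $\mathsf L_c$ error by an amount between $0$ and $\sum_y(1-p_yc_y)$. This sum is at most $V$, because $r_y=1$ whenever $p_yc_y<1$. Hence $\operatorname{Reg}(\bar h)\le(1+2\sqrt t+t)V$. ∎

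## B Kernel-based upper bound: proof of Theorem 3(i)

**Lemma 8.** *Let $\ell$ be as in Theorem 1, and let $\hat w$ minimize $\frac1m\sum_i\ell(h_w,x_i,y_i)+\lambda\|w\|^2$. For every $w^*$,*
$$\mathbb E[\mathcal R_\ell(h_{\hat w})]\le\mathcal R_\ell(h_{w^*})+\lambda\|w^*\|^2+\frac{4\,\mathbb E[u^2]}{\lambda m}.$$

*Proof.* The loss is convex in $w$. Its gradient is $u(x,y)$ times the difference between an average of feature vectors and $\Phi(x,y)$, so it is $2u(x,y)$-Lipschitz.

Replace the first example, of weight $u_1$, by an independent copy, of weight $u'$. Let $w'$ be the new solution. Adding the strong convexity inequalities for the two objectives gives
$$2\lambda\|\hat w-w'\|^2\le\frac{2(u_1+u')}m\|\hat w-w'\|.$$
By exchangeability, the expected difference between the true and empirical losses of $\hat w$ is
$$\mathbb E[\ell(h_{w'},x_1,y_1)-\ell(h_{\hat w},x_1,y_1)]\le\frac{\mathbb E[2u_1(u_1+u')]}{\lambda m}\le\frac{4\,\mathbb E[u^2]}{\lambda m}.$$
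Finally, the empirical loss of $\hat w$ is at most that of $w^*$ plus $\lambda\|w^*\|^2$. ∎

The PA loss has the form in Theorem 1 with $c_y=1/p_y$ and $u_y=r_y^2$. It is minimized over all measurable functions by $h^*\in\mathcal H_\Lambda$. By (3), $\mathbb E[u^2]=\Lambda^2/m$.

Lemma 8 with $\lambda=2/m$ thus gives $\mathbb E[\mathcal E_{\ell_{\rm PA}}(\hat h)]\le4\Lambda^2/m$. Since $t\mapsto(1+\sqrt t)^2$ is concave, Corollary 2 and Jensen's inequality yield the bound $9V$. ∎

## C Minimax lower bounds: proofs of Theorems 3(ii) and 6(ii)

**Construction.** Put $\epsilon_k=r_k/4$, and order the classes so that $\epsilon_1\ge\dots\ge\epsilon_n$. Starting from $0$, place consecutive half-open intervals $I_k$ of lengths $mp_k\epsilon_k^2$. Let $\mathcal X=(\bigcup_kI_k)\times\{\pm1\}$.

Assign a sign $\sigma_j$ to each unit interval $J_j=[j-1,j)$ meeting $\bigcup_kI_k$. Several classes may share a sign. For $x=(t,\xi)$ with $t\in I_k\cap J_j$, set
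$$h_\sigma(x,y)=\begin{cases}\log n-\log\cosh\epsilon_k+\sigma_j\xi\epsilon_k&\text{if }y=k,\\ \log n&\text{if }y=k+1\ (\mathrm{mod}\ n),\\0&\text{otherwise.}\end{cases}$$
Let $\mu$ spread mass $1/(3n-2)$ uniformly over each $I_k\times\{\pm1\}$. We have $e^{h_\sigma(x,k)}=n(1+\sigma_j\xi\tanh\epsilon_k)$. Each measure $dP_y=e^{h_\sigma(\cdot,y)}d\mu$ therefore has mass $(n+n+n-2)/(3n-2)=1$. Together with the prior $p$, this defines $\mathcal D_\sigma$.

**Regret.** If $\sigma$ and $\sigma'$ differ only in coordinate $j$, then
$$\mathrm{KL}(\mathcal D_\sigma^m\,\|\,\mathcal D_{\sigma'}^m)=m\sum_kp_k\,\frac n{3n-2}\,\frac{|I_k\cap J_j|}{|I_k|}\,2\epsilon_k\tanh\epsilon_k\le\sum_k|I_k\cap J_j|\le1.$$
Draw $\sigma$ uniformly. By Pinsker's inequality, any guess of $\sigma_j$ from the sample fails with probability at least $(1-1/\sqrt2)/2>1/7$.

At a point $x$ as above, the integrand in (1) is at least $n\tanh\epsilon_k$ in two cases: $\sigma_j\xi=1$ and the prediction is not $k$, or $\sigma_j\xi=-1$ and the prediction is $k$. These are the failures of a guess of $\sigma_j$. The expected regret, averaged over $\sigma$, is thus at least
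$$\frac17\sum_k\frac n{3n-2}\tanh\epsilon_k\ge\frac{0.97}{84}\sum_kr_k\ge\frac V{90}.$$

**Capacity.** Let $R_j$ be the largest $\epsilon_k$ such that $I_k$ meets $J_j$. For $j\ge2$, it is at most every $\epsilon_k$ such that $I_k$ meets $J_{j-1}$. Hence
$$\sum_jR_j^a\le R_1^a+\sum_k|I_k|\epsilon_k^a\le4^{-a}(1+d/16).\tag{5}$$

*Theorem 6(ii).* Take $\mathcal H=\{h_\sigma\}$, which is bounded by $1+\log n$. Two of its elements are $\epsilon$-close in supremum norm if their signs agree whenever $2R_j>\epsilon$. By (5), there are at most $(1+d/16)\epsilon^{-a}$ such indices. The entropy is therefore at most $(\log2)(1+d/16)\epsilon^{-a}\le d\epsilon^{-a}$.

*Theorem 3(ii).* Write $h_\sigma(x,y)=g(k,y)+1_{y=k}\sigma_j\xi\epsilon_k$, where $0\le g\le\log n$. With orthonormal vectors $e_0,e_1,\dots$, define
$$\Phi(x,y)=\frac1{\sqrt2}\Big(\frac{g(k,y)}{\log n}e_0+1_{y=k}\,\xi\,\frac{\epsilon_k}{R_j}e_j\Big),\qquad w_\sigma=\sqrt2\Big((\log n)e_0+\sum_j\sigma_jR_je_j\Big).$$
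Then $\|\Phi\|\le1$ and $h_\sigma=h_{w_\sigma}$. By (5) and $\Lambda\ge2\log n$,
$$\|w_\sigma\|^2\le2\log^2n+\tfrac18+\tfrac{\Lambda^2}{128}\le\Lambda^2.$$

*One weight vector per class.* With orthonormal vectors $e_k$ and $e_{kj}$, take
$$\phi(x)=\frac{e_k+\xi e_{kj}}{\sqrt2},\qquad w_y=\sqrt2\Big(\sum_kg(k,y)e_k+\epsilon_y\sum_{j:\,J_j\cap I_y\ne\emptyset}\sigma_je_{yj}\Big).$$
Each $I_y$ meets at most $|I_y|+2$ unit intervals. Hence $\sum_y\|w_y\|^2\le4n\log^2n+n/4+\Lambda^2/128$, which is at most $\Lambda^2$ when $\Lambda\ge3\sqrt n\log n$. ∎

## D General upper bound: proof of Theorem 6(i)

We use Lemma 6 of Liang, Rakhlin and Sridharan (2015). For $\mathcal G\subset\mathbb R^k$, $\kappa>0$, $0\le\alpha\le\gamma$ and Rademacher variables $\varepsilon_i$, it states that
$$\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^k(\varepsilon_ig_i-\kappa g_i^2)\le\frac2\kappa\log\mathcal N(\gamma)+4k\alpha+12\sqrt k\int_\alpha^\gamma\sqrt{\log\mathcal N(\delta)}\,d\delta.\tag{6}$$
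Here $\mathcal N(\delta)$ is the smallest size of a $\delta$-cover of $\mathcal G$ containing $0$, in the normalized Euclidean metric. Below, $C$ denotes absolute constants.

**Reduction to an offset process.** Write $\ell_{\rm PA}(h,x,y)=-u_y\log\pi^h_y(x)$ and $g_h=\log(\pi^{h^*}_y/\pi^h_y)$. Let $P$ and $P_m$ denote true and empirical expectations, so that $\mathcal E_{\ell_{\rm PA}}(h)=P(ug_h)$.

The log-softmax is $2$-Lipschitz for the supremum norm, so $|g_h|\le4B$. Since $\mathbb P(y\mid x)u_y$ is proportional to $\pi_y^{h^*}(x)$, we have $P(ue^{-g_h})=Pu$. Set $\eta=1/(12B)$. The inequality $e^{-t}-1+t\ge t^2/(2+|t|)$ then gives
$$P(ug_h)=P\big(u(e^{-g_h}-1+g_h)\big)\ge2\eta\,P(ug_h^2).$$

Let $\psi_h=2g_h-\eta g_h^2$. It is a $3$-Lipschitz function of $g_h$, and $|\psi_h|\le3|g_h|$. Since $P_m(ug_{\hat h})\le0$,
$$\begin{aligned}P(ug_{\hat h})&\le2(P-P_m)(ug_{\hat h})-2\eta P(ug_{\hat h}^2)\\&=(P-P_m)(u\psi_{\hat h})-\eta(P+P_m)(ug_{\hat h}^2)\\&\le(P-P_m)(u\psi_{\hat h})-\tfrac\eta9(P+P_m)(u\psi_{\hat h}^2).\end{aligned}$$
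Take the supremum over $h$ and symmetrize with an independent sample. The quadratic term is unchanged when examples are exchanged between the two samples. Therefore
$$\mathbb E[\mathcal E_{\ell_{\rm PA}}(\hat h)]\le\frac2m\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^mu_{y_i}\Big(\varepsilon_i\psi_h(x_i,y_i)-\frac\eta9\psi_h(x_i,y_i)^2\Big).\tag{7}$$

**Grouping classes by weight.** Since $u_{\max}/u_{\min}\le\rho$, the classes split into at most $1+\log_2\rho$ groups, each with weights in some interval $(U/2,U]$. We bound the supremum in (7) by the sum of the suprema over the groups.

Fix a group and condition on the sample. Suppose $k\ge1$ examples have labels in this group. Since $u_{y_i}\le U$, the group contributes at most $U$ times the left side of (6), with $\kappa=\eta/9$ and vectors $\big(\frac{u_{y_i}}U\psi_h(x_i,y_i)\big)_i$.

These vectors depend $6$-Lipschitzly on $h$, and they include $0$. In a $\delta/2$-cover, we may replace a center near $0$ by $0$ and obtain a $\delta$-cover. Thus $\log\mathcal N(\delta)\le d(12/\delta)^a$.

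Choose $\gamma=(d/k)^{1/(2+a)}\ge m^{-1/2}$, so that $d\gamma^{-a}=k\gamma^2$. With $\alpha=0$, the last two terms in (6) are at most $Ck\gamma^2/(2-a)$. With $\alpha=\min\{\gamma,\gamma^2\}$, they are at most $Ck\gamma^2(1+\log m)$, because $\delta^{-a/2}\le\gamma^{1-a/2}/\delta$ for $\delta\le\gamma$. The group therefore contributes at most
$$C\,M\,U\,d^{\frac2{2+a}}k^{\frac a{2+a}},\qquad M=B+\min\Big\{\frac1{2-a},\log m\Big\}.$$

Within the group, $U\le2r_y^a$. Jensen's inequality and (3) give
$$U\,\mathbb E\big[k^{\frac a{2+a}}\big]\le2\Big(m\sum_yp_yr_y^{2+a}\Big)^{\frac a{2+a}}=2d^{\frac a{2+a}}.$$
Each group thus contributes at most $CMd$, and $\mathbb E[\mathcal E_{\ell_{\rm PA}}(\hat h)]\le CM(1+\log\rho)d/m$. Corollary 2 completes the proof. ∎

## E Lower bounds along the regularization path: proof of Theorem 4

### E.1 A family of distributions

Index the pairs by $k$. Pair $k$ consists of classes $k^+$ and $k^-$, with common values $p_k$, $v_k$ and $u_k=v_k/p_k$. Put $Q=\sum_k1/v_k$. Sums over pairs are half the corresponding sums over classes.

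Consider finitely many *cells* $j$. Each belongs to a pair $k=k(j)$ and has a mass $\nu_j$ and a value $f_j^*\in[-1,1]$. The masses sum to one within each pair. The inputs are the points $(j,\xi)$ with $\xi=\pm1$. For $s\in\mathbb R$ and $f=(f_j)$, define
$$h_{s,f}\big((j,\xi),k(j)^\pm\big)=s\pm\xi f_j,$$
and give all other labels the score $0$. Take $h^*=h_{s^*,f^*}$ and
$$\mu(j,\xi)=\frac{\zeta_ke^{-s^*}\nu_j}{2\cosh f_j^*}.$$

We choose the numbers $\zeta_k$ so that each $P_y$ has mass one. Let $C_k=e^{-s^*}\sum_{j:k(j)=k}\nu_j/\cosh f_j^*\le1/(8n)$. The mass of $P_{k^\pm}$ is $\zeta_k(1-C_k)+\sum_l\zeta_lC_l$. It equals one for
$$\zeta_k=\frac1{1-C_k}\Big(1+\sum_l\frac{C_l}{1-C_l}\Big)^{-1}\in[0.9,1].$$

Call an example in cell $j$ *native* if its label is $k(j)^\pm$, and give it the sign $\pm\xi$. The expected number of native examples is $m_j=2mp_k\zeta_k\nu_j$. The sum $\Delta_j$ of their signs has mean $m_j\tanh f_j^*$.

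If $f_jf_j^*<0$, then $h_{s,f}$ misses the best label at both points of cell $j$. By (1), this costs at least $2\zeta_k\nu_j\tanh|f_j^*|$. Hence
$$\operatorname{Reg}(h_{s,f})\ge\sum_{j:\,f_jf_j^*<0}\nu_j|f_j^*|.\tag{8}$$

### E.2 Cells and features

Let $\lambda_0$ be a constant multiple of $m^{-1/2}$, to be chosen in Section E.5. Set
$$z_k=\sqrt{\frac{(1-q)u_k}{10\,m\lambda_0}},\qquad z_k'=\frac\Lambda{20\,v_k}\sqrt{\frac{\lambda_0}Q}.$$
Pair $k$ receives two kinds of cells, each with a *slope* $b_j$.

- There are $D_k=\lceil mp_kz_k^2\rceil$ *variance cells*, each of mass $1/(2D_k)$, with $b_j=f_j^*=z_k$.
- There are $D_k'=\lceil8v_k/\lambda_0\rceil$ *bias cells*, each of mass $1/(2D_k')$, with $b_j=z_k'$ and $f_j^*=-z_k'$.

All asymptotic notation below refers to $m\to\infty$ with $p,v,q,\Lambda$ fixed. The slopes are $\Theta(m^{-1/4})$. The number of cells and all the $m_j$ are $\Theta(\sqrt m)$.

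Define
$$\Phi\big((j,\xi),k(j)^\pm\big)=\tfrac12\big[(1\pm\xi b_j/s^*)e_0\pm\xi e_j\big],$$
and $\Phi=0$ for the other labels. Then $\|\Phi\|\le1$ for large $m$. The weight vector $w=2(s,t)$, with $t=(t_j)$, gives $h_{s,f}$ with
$$f_j=b_js/s^*+t_j.$$

The true vector has $t_j^*=0$ on variance cells and $t_j^*=-2z_k'$ on bias cells. For large $m$,
$$\|t^*\|^2\le\frac{36}{\lambda_0}\sum_kv_kz_k'^2=0.09\Lambda^2.$$
Since $s^*\le\Lambda/4$, the set $\mathcal H_\Lambda$ is well specified.

### E.3 The empirical loss

With probability tending to one, the sample has the following three properties.

1. In every cell, the counts of the two native signs and of each non-native label are within a factor $1\pm m^{-1/8}$ of their means.
2. In every pair, at least $1/50$ of the variance cells satisfy $\Delta_j\le-\sqrt{m_j}$.
3. In every pair, at least $1/3$ of the bias cells satisfy $\Delta_j\ge-m_jz_k'$.

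Property 1 follows from Chernoff's bound and a union bound.

For the others, $\Delta_j$ is a sum of i.i.d. variables in $\{0,\pm1\}$ and has variance $(1-o(1))m_j\to\infty$. For distinct cells, the correlation of these sums tends to zero. By the bivariate central limit theorem, any two standardized sums converge to independent standard Gaussians.

On variance cells, $m_jz_k^2\in[0.8,1]$ for large $m$. The event in property 2 thus has probability at least $\mathbb P(N(0,1)\le-2)-o(1)>0.022$. The event in property 3 has probability at least $1/2-o(1)$. Cells of the same kind and pair are exchangeable, so Chebyshev's inequality gives both properties.

From now on we consider only samples with these properties. Write the empirical loss as
$$\sum_jW_j\hat L_j(s,f_j),\qquad W_j=\frac{u_km_j}m=2v_k\zeta_k\nu_j=\Theta(m^{-1/2}).$$
Note that $\sum_jW_j=\Theta(1)$. The function $\hat L_j$ is a positive combination of the terms $\Psi^q(\pi_+)$, $\Psi^q(\pi_-)$ and $\Psi^q(\pi_y)$ for $y\notin\{k^+,k^-\}$. Here $\pi$ is the probability vector with
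$$\pi_\pm\propto e^{s\pm f},\qquad\pi_y\propto(v_y/v_k)^{1/(1-q)}.$$

By property 1, the coefficients converge, uniformly in $j$, to $\frac12$, $\frac12$ and $v_ye^{-s^*}/(2v_k)$. Let $L_k(s,f)$ be the combination with these limiting coefficients. Each term is non-negative and has bounded first and second derivatives on $\mathbb R^2$. Hence $\hat L_j=(1+o(1))L_k$ uniformly, and the first two derivatives converge uniformly.

As a function of $\pi$, $L_k$ is strictly convex and lower semicontinuous on the simplex. Its minimizer is proportional to the coefficients raised to the power $1/(1-q)$. This corresponds to $(s,f)=(s^\circ,0)$, where $s^\circ=s^*/(1-q)$. We obtain three facts.

- **(a)** Outside any neighborhood of $(s^\circ,0)$, $L_k$ exceeds its minimum by a positive constant. This follows from compactness of the simplex.
- **(b)** $\partial_sL_k(s,0)<0$ for $s<s^\circ$. Indeed, for $f=0$, $\pi$ moves along a line segment through the minimizer as $s$ increases.
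- **(c)** $\beta_k:=\partial_f^2L_k(s^\circ,0)>0$, because $(\Psi^q)''>0$ and the first-order term vanishes at the minimizer.

Let $\alpha_k$ be the value of $-\partial_f\Psi^q(\pi_+)$ at $(s^\circ,0)$. It equals $\pi_+^q$, and lies in $[1/3,1]$ by the choice of $s^*$.

The part of $\hat L_j$ that is odd in $f$ is $\frac{\Delta_j}{2m_j}[\Psi^q(\pi_+)-\Psi^q(\pi_-)]$. The derivative of the even part vanishes at $f=0$. The mean value theorem therefore gives, uniformly in $j$, as $m\to\infty$ and $(s,f)\to(s^\circ,0)$,
$$\partial_f\hat L_j(s,f)=(\beta_k+o(1))f-(\alpha_k+o(1))\frac{\Delta_j}{m_j}.\tag{9}$$

### E.4 Every solution fails on one kind of cell

Let $(s,t)$ minimize the empirical loss over a centered ball of positive radius. The Karush–Kuhn–Tucker conditions give $\lambda\ge0$ such that
$$\lambda t_j=-W_j\,\partial_f\hat L_j(s,f_j)\quad\text{for all }j,\tag{10}$$
$$\lambda s=-\sum_jW_j\Big(\partial_s\hat L_j+\frac{b_j}{s^*}\partial_f\hat L_j\Big)(s,f_j).\tag{11}$$

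**Claim.** *For large $m$, every such solution satisfies one of the following.*

- **(V)** *On all the cells in property 2, $f_j<0$ and $|t_j|\ge z_k/2$.*
- **(B)** *On all the cells in property 3, $f_j>0$.*

Suppose there is a sequence of samples and solutions, with $m\to\infty$, satisfying neither. After passing to a subsequence, one of two cases holds.

**Case I: $|s-s^\circ|\ge\delta$ for a fixed $\delta>0$.** At the point with $s=s^\circ$ and $t=0$, all the $f_j$ are $O(m^{-1/4})$. By (a), this point has smaller empirical loss than the solution for large $m$. It must therefore lie outside the ball, so $s^2+\|t\|^2<(s^\circ)^2$.

It follows that $s\in[-s^\circ,s^\circ-\delta]$ and
$$\sum_jW_j|f_j|\le O(m^{-1/4})+\|W\|_2\|t\|\to0.$$
Since the second derivatives are bounded, (11) gives
$$\lambda s=-\sum_jW_j\,\partial_sL_{k(j)}(s,0)+o(1).$$
By (b), this is at least a positive constant. By (10),
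$$\lambda f_j=\lambda s\,b_j/s^*+O(m^{-1/2})>0$$
for all $j$, because $b_j=\Theta(m^{-1/4})$. Thus (B) holds.

**Case II: $s\to s^\circ$.** Setting one coordinate $t_j$ to zero keeps the point in the ball. Hence
$$\hat L_j(s,f_j)\le\hat L_j(s,b_js/s^*)=L_k(s^\circ,0)+o(1),$$
and (a) gives $\max_j|f_j|\to0$. We may therefore substitute (9) into (10):
$$\big((\beta_k+o(1))W_j+\lambda\big)f_j=(\alpha_k+o(1))\frac{u_k\Delta_j}m+(1+o(1))\frac{\lambda b_j}{1-q}.\tag{12}$$
The coefficient of $f_j$ is positive by (c), and $\alpha_k+o(1)\in[1/4,2]$.

Suppose $\lambda\le\lambda_0$, and consider a cell in property 2. Using $m_jz_k^2\ge0.8$ and the definition of $z_k$, the right side of (12) is at most
$$-\frac{u_k}{5mz_k}+\frac{3\lambda_0z_k}{2(1-q)}=\Big(-\frac15+\frac3{20}\Big)\frac{u_k}{mz_k}<0.$$
Thus $f_j<0$ and $t_j<-z_ks/s^*\le-z_k/2$, so (V) holds.

Suppose $\lambda>\lambda_0$, and consider a cell in property 3. Here $W_j\le\lambda_0/8$, so the right side of (12) is at least $-2W_jz_k'+\lambda_0z_k'/2>0$. Thus (B) holds.

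Both cases contradict the choice of the sequence, which proves the claim.

### E.5 Choice of $\lambda_0$

Let $A=\sum_k\sqrt{u_k}$. By (8), the regret is at least
$$\frac1{100}\sum_kz_k=\frac A{100}\sqrt{\frac{1-q}{10\,m\lambda_0}}\quad\text{under (V)},\qquad\frac16\sum_kz_k'=\frac\Lambda{120}\sqrt{\lambda_0Q}\quad\text{under (B)}.$$

*Part (i).* Take $\lambda_0=A/(\Lambda\sqrt{mQ})$. Both quantities are then at least an absolute constant times $(1-q)A^{1/2}Q^{1/4}(\Lambda^2/m)^{1/4}$.

*Part (ii).* Let $T=\sum_kp_ku_k^2$, and take $\lambda_0=(1-q)^2\sqrt{T/m}/(100\Lambda)$. Under (V),
$$\|w\|^2\ge4\|t\|^2\ge\frac1{50}\sum_kmp_kz_k^4=\frac{(1-q)^2T}{5000\,m\lambda_0^2}=\frac{2\Lambda^2}{(1-q)^2}.$$
This violates the norm constraint, so (B) holds. The regret is then at least $\frac{1-q}{1200}T^{1/4}Q^{1/2}(\Lambda^2/m)^{1/4}$. ∎

## F Necessity for general hypothesis sets: proof of Theorem 7

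We use the distributions of Section E.1. Choose $z_k$ proportional to $u_k^{1/a}$, with $m\sum_kp_kz_k^{2+a}=d/4$. Then
$$\Gamma:=\sum_kv_kz_k^2=\Big(\frac d{4m}\Big)^{\frac2{2+a}}\Big(\sum_kp_ku_k^{\frac{2+a}a}\Big)^{\frac a{2+a}}.$$
Put $z_k'=\sqrt{\Gamma/Q}/(10v_k)$, so that $\sum_kv_kz_k'^2=\Gamma/100$.

**The hypothesis set.** Pair $k$ receives one *signal cell*, of mass $1/2$, with $f_j^*=z_k'$. It also receives $D_k=\lceil mp_kz_k^2\rceil$ *noise cells*, each of mass $1/(2D_k)$, with $f_j^*=0$.

The set $\mathcal H$ consists of $h^*$ and one function $h_\sigma$ for each choice of signs $\sigma$ on the noise cells. The function $h_\sigma$ has $s=s^*$, with $f_j=-z_k'$ on signal cells and $f_j=\sigma_jz_k/4$ on noise cells.

For large $m$, the set is bounded by $1+s^*$, and one function covers it at every scale $\epsilon\ge1$. For $\epsilon<1$, it suffices to keep $h^*$ and to specify the signs in the pairs with $z_k>\epsilon$. The entropy is thus at most
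$$1+\epsilon^{-a}\sum_kD_kz_k^a\le1+\tfrac d2\epsilon^{-a}\le d\epsilon^{-a}.$$

**The empirical loss.** Let $U_j$ be the sum of the weights $u_y$ over the examples in cell $j$. The empirical $\ell_v$ loss of $h_{s^*,f}$, minus that of $h_{s^*,0}$, equals
$$\frac1m\sum_j\Big(-u_k\Delta_jf_j+U_j\log\frac{2\cosh f_j+\kappa_k}{2+\kappa_k}\Big),\tag{13}$$
where $\kappa_k=e^{-s^*}\sum_{y\notin\{k^+,k^-\}}v_y/v_k$. The logarithm lies in $[0,f_j^2/2]$.

With probability tending to one, the following hold for every pair.

- The total weight in the signal cell is at most $2mv_k$, and so is the total weight in the noise cells.
- On the signal cell, $\Delta_j\le2mp_kz_k'$.
- Over the noise cells, $\sum_j|\Delta_j|\ge D_k/(2z_k)$.

To verify this, note that the means satisfy each inequality with a constant-factor margin. For the last one, the central limit theorem and uniform integrability give $\mathbb E|\Delta_j|=(\sqrt{2/\pi}+o(1))\sqrt{m_j}\ge0.7/z_k$. Each quantity changes by $O(1)$ when one example is replaced, so its standard deviation is $O(\sqrt m)$ by the Efron–Stein inequality. This is negligible, because the means are $\Omega(m^{(1+a)/(2+a)})$ and $a>0$.

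On this event, (13) is at least $-2\Gamma/100$ for $h^*$. For $h_\sigma$ with $\sigma_j\Delta_j=|\Delta_j|$, it is at most
$$\frac{3\Gamma}{100}-\frac\Gamma8+\frac\Gamma{16}<-\frac{2\Gamma}{100}.$$
Every empirical minimizer is therefore one of the functions $h_\sigma$, and is wrong on all signal cells. By (8), its regret is at least
$$\frac12\sum_kz_k'=\frac{\sqrt{\Gamma Q}}{20}\ge c_0\,G_a(v)\Big(\frac dm\Big)^{\frac1{2+a}}.\qquad∎$$
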